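\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Tb}{\overline{\mathbf{T}}}
\newcommand{\calc}{\mathbf{L}}
\newcommand{\Done}{\mathbf{D_1}}
\newcommand{\Dthree}{\mathbf{D_3}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\search}{\textnormal{\textsc{Search}}}
\newcommand{\gfun}{\textnormal{\textsc{G}}}
\newcommand{\NULL}{\textnormal{\texttt{NULL}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof that Dummett Logic Has Linear Depth Tableaux
with the Subformula Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiorino showed that propositional Dummett logic has a terminating tableau
calculus with the subformula property and deductions of linear depth. We give a
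short proof of this result, using a calculus whose only signs are $\T$ and $\F$
and whose side conditions can be justified without reference to the history of
a branch. For a formula with $m$ distinct subformulas and $n$ variables, every
deduction has depth at most $2m$, the search needs no backtracking, and a failed
search yields a counter model with at most $n+1$ worlds. We also give a direct
proof for Fiorino's own linear depth calculus, after adding a missing closure
condition for the constant $\top$.
\end{abstract}

\section{Introduction}

We give a short proof that propositional Dummett logic has a correct and
complete tableau calculus with the subformula property and deductions of linear
depth. The result is due to Fiorino~\cite{Fio12}, who provides two calculi that
need neither backtracking nor loop checks. The first, $\Done$, has seven signs
and quadratic depth, and it yields counter models with at most $n+1$ worlds for
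a formula in $n$ variables. The second, $\Dthree$, has linear depth and uses the
signs $\T$ and $\F$, an auxiliary mark $\Tb$ and a syntactic check. Our calculus
$\calc$ has both linear depth and the bound $n+1$. It uses only $\T$, $\F$ and a
syntactic check.

Dummett logic~\cite{Dum59} extends intuitionistic logic by the scheme
$(A\to B)\lor(B\to A)$ and is the logic of linearly ordered Kripke models.
Sonobe~\cite{Son75} gave a cut-free sequent calculus for it, with a rule that
treats all implications on the right at once; see~\cite{Cor86,AFM99} for tableau
forms of this rule. The obstacle to short deductions is that a formula
$\T(A\to B)$ may have to be used again in each new world. The calculi
of~\cite{AFM99,AK01,Dyc99,Fio01} avoid this by rewriting implications, and so
introduce formulas that are not subformulas of the input. Others keep the
subformula property by enriching the sequents, for instance with order
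relations~\cite{BF99} or with nesting~\cite{Lyo23}. For intuitionistic logic,
linear depth and the subformula property are obtained in~\cite{FFF13} with
sequents that have a third component.

Calculus $\Dthree$ decomposes $\F A$ once, sets $A\to B$ aside, and later uses
its check to find out whether $A$ has become true. The check is reliable only
for formulas that have been decomposed earlier on the branch. Hence both
correctness and completeness depend on how a node was reached. In~\cite{Fio12}
they are derived from a persistence lemma, modelled on an analysis of the
counter models of $\Done$, and from a claim about the stack of recursive calls.
(Our comparisons and numbering refer to the arXiv text.)

We remove this dependence by never decomposing $\F A$. Our check takes an
implication to be true by default, and a rule that relies on defaults has one
extra conclusion for each default that might be wrong. Correctness thus becomes
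a property of single rule applications. Completeness reduces to
\[
\T A\in S\ \Longrightarrow\ \rho\Vdash A\ \Longrightarrow\ S\models A
\]
for a single set $S$ and a single world $\rho$, where $\models$ is the check.
The depth is linear because each step asserts a new subformula or gives up a
default, and neither action is ever undone. No persistence lemma and no
auxiliary sign are needed.

Several ingredients are borrowed. The rule that changes world is a variant of
Sonobe's. Guarding rules by an evaluation is the idea of~\cite{Fio12}, developed
for intuitionistic logic in~\cite{FFF15}; our use of it also recalls model
generation provers~\cite{MB88}. Treating $\F(A\to B)$ differently once $A$ has
been assumed is familiar from~\cite{HSZ96,CT07}. Our check resembles Kleene's
slash~\cite{Kle62}, and adding a root to a model is a standard
construction~\cite{Smo73}, also used in~\cite{Fio12}. What we add is the
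branching on defaults and the proof that it allows.

Sections~\ref{sec:def}--\ref{sec:compl} contain the whole proof of the main
result, Theorem~\ref{thm:main}. Section~\ref{sec:d3} is a supplement for readers
interested in the particular rules of $\Dthree$.

\section{Basic definitions and the calculus}
\label{sec:def}

Formulas are built with $\land$, $\lor$ and $\to$ from \emph{atoms}, which are
the propositional variables and the constants $\top$ and $\bot$. A \emph{model}
is a linearly ordered set of worlds with a least element, its \emph{root},
together with a relation $\alpha\Vdash p$ between worlds and variables that is
preserved upwards. Every world forces $\top$ and none forces $\bot$. Conjunction
and disjunction are evaluated world by world, and $\alpha\Vdash A\to B$ means
that every $\beta\geq\alpha$ forcing $A$ forces $B$. Forcing of every formula is
then preserved upwards. In particular, $\alpha\Vdash B$ implies
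$\alpha\Vdash A\to B$. As usual, we identify Dummett logic with the set of
\emph{valid} formulas, those forced at every world of every model.

A world \emph{realizes} the signed formula $\T A$ if it forces $A$, and it
realizes $\F A$ if it does not. It realizes a set if it realizes all its members.
A set is \emph{realizable} if some world of some model realizes it. Thus $A$ is
valid iff $\{\F A\}$ is not realizable. All sets of signed formulas are finite,
and a comma denotes union.

With respect to a set $S$, an implication $C\to D$ is
\begin{itemize}
\item \emph{active} if $\T C\in S$;
\item \emph{pending} if $\T C\notin S$ and $\F(C\to D)\in S$;
\item \emph{fresh} if $\T C\notin S$ and $\F(C\to D)\notin S$.
\end{itemize}
The check $S\models A$ is defined by $S\models\top$, $S\not\models\bot$ and
\[
\begin{array}{lcl}
S\models p & \text{iff} & \T p\in S,\\
S\models C\land D & \text{iff} & S\models C\text{ and }S\models D,\\
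S\models C\lor D & \text{iff} & S\models C\text{ or }S\models D,\\
S\models C\to D & \text{iff} & C\to D\text{ is fresh, or it is active and }
S\models D.
\end{array}
\]
The fresh implications are the defaults. We write $\Fr_S(A)$ for the set of
fresh implications that have an occurrence in $A$ outside all antecedents. It
contains $A$ itself if $A$ is a fresh implication.

A set $S$ is \emph{inconsistent} if $\T\bot\in S$, or if there is $\F A\in S$
with $S\models A$ and $\Fr_S(A)=\emptyset$. The rules of $\calc$ are in
Figure~\ref{fig:calc}, where bars separate the conclusions. They apply to
consistent sets only. The first four rules are called \emph{local}, and a
consistent set is \emph{saturated} if no local rule applies to it.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{|l|l|l|}
\hline
\text{Rule} & \text{Condition on the premise }S & \text{Conclusions}\\
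\hline
\T{\land} & \T(A\land B)\in S,\ \ \{\T A,\T B\}\not\subseteq S
 & S,\T A,\T B\\
\T{\lor} & \T(A\lor B)\in S,\ \ \T A\notin S,\ \ \T B\notin S
 & S,\T A\mid S,\T B\\
\T{\to} & \T(A\to B)\in S,\ \ \T B\notin S,\ \ S\models A
 & S,\T B\mid S,\F I_1\mid\dots\mid S,\F I_k\\
\F & \F A\in S,\ \ S\models A
 & S,\F I_1\mid\dots\mid S,\F I_k\\
\hline
\F{\to} & S\text{ is saturated},\ \ u\geq 1
 & S_c,\T C_1\mid\dots\mid S_c,\T C_u\\
\hline
\multicolumn{3}{|l|}{\text{Here }\{I_1,\dots,I_k\}=\Fr_S(A),}\\
\multicolumn{3}{|l|}{C_1\to D_1,\dots,C_u\to D_u
 \text{ are all the pending implications of }S,\text{ and}}\\
\multicolumn{3}{|l|}{S_c=\{\T X: \T X\in S\}\cup
 \{\F(C_1\to D_1),\dots,\F(C_u\to D_u)\}.}\\
\hline
\end{array}
\]
\caption{The calculus $\calc$.}
\label{fig:calc}
\end{figure}

A \emph{proof table} for $S$ is a tree with root $S$ in which the children of
each inner node are the conclusions of one rule application. Its \emph{depth} is
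the largest number of rule applications on a branch. A finite table is
\emph{closed}, or a \emph{proof}, if all its leaves are inconsistent.

Informally, the local rules add information about the present world. Rule
$\T{\to}$ says that if $A$ passes the check, then either $B$ holds or a default
fails. Rule $\F{\to}$ moves to a world that witnesses the failure of a pending
implication.

\begin{example}
Let $S=\{\T((p\to q)\to p),\F p\}$. Since $p\to q$ is fresh, $\T{\to}$ applies.
Its first conclusion, $S,\T p$, is inconsistent. The second, $S,\F(p\to q)$, is
saturated, and $\F{\to}$ takes it to $\{\T((p\to q)\to p),\F(p\to q),\T p\}$.
This set is consistent and no rule applies to it. The variables signed $\T$ in
the two saturated sets give the counter model $\emptyset\subset\{p\}$ to
Peirce's law.
\end{example}

\section{Correctness}
\label{sec:corr}

A formula that passes the check is true wherever $S$ and the defaults are.

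\begin{lemma}\label{lem:default}
If $S\models A$, and $\alpha$ realizes $S$ and forces every member of
$\Fr_S(A)$, then $\alpha\Vdash A$.
\end{lemma}
\begin{proof}
We use induction on $A$. The cases of atoms, $\land$ and $\lor$ are immediate.
Let $A=C\to D$. If $A$ is fresh, then $A\in\Fr_S(A)$. Otherwise $S\models D$ and
$\Fr_S(D)=\Fr_S(A)$, so $\alpha\Vdash D$ and hence $\alpha\Vdash A$.
\end{proof}

\begin{proposition}\label{prop:sound}
An inconsistent set is not realizable. If the premise of a rule of $\calc$ is
realizable, then so is one of its conclusions.
\end{proposition}
\begin{proof}
Let $\alpha$ realize $S$. Then $\T\bot\notin S$, and the rules $\T{\land}$ and
$\T{\lor}$ are immediate. If $S\models A$, then by Lemma~\ref{lem:default}
either $\alpha\Vdash A$ or $\alpha$ realizes $\F I$ for some $I\in\Fr_S(A)$.
This shows that $S$ is consistent, and it settles the rules $\T{\to}$ and $\F$.

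For $\F{\to}$, choose for each $i$ a world $\beta_i\geq\alpha$ that forces $C_i$
but not $D_i$, and let $\beta_j$ be the least of them. It realizes the
$\T$-formulas of $S$ because $\beta_j\geq\alpha$, and it realizes each
$\F(C_i\to D_i)$ because $\beta_j\leq\beta_i$. So it realizes $S_c,\T C_j$.
\end{proof}

Induction on the depth of a closed table now gives

\begin{theorem}[Correctness]\label{thm:sound}
A set that has a closed proof table is not realizable.
\end{theorem}

\section{Completeness}
\label{sec:compl}

The decision procedure applies rules until none is left, and never revises a
choice.

\medskip
\noindent{\sc Function} $\search(S)$\\[0.5ex]
{\bf 1.} If $S$ is inconsistent, return the proof whose only node is $S$.\\[0.5ex]
{\bf 2.} If some rule applies to $S$, choose any one application and call
$\search$ on its conclusions. If all calls return proofs, return the proof that
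joins them under $S$. Otherwise return $\NULL$.\\[0.5ex]
{\bf 3.} If no rule applies, return $\NULL$.\\[0.5ex]
{\sc end function}
\medskip

It terminates by the following proposition.

\begin{proposition}\label{prop:depth}
Suppose that the formulas of $S$ have $m$ distinct subformulas in all. Every
proof table for $S$ contains only these subformulas and has depth at most $2m$.
\end{proposition}
\begin{proof}
The first assertion is visible in Figure~\ref{fig:calc}. At each node, count
(a) the $\T$-formulas and (b) the implications among the $m$ subformulas that
are not fresh. Both numbers are at most $m$. Every rule keeps all $\T$-formulas
and keeps $\F I$ for every pending $I$, so neither number decreases. Every
conclusion either has a new $\T$-formula or makes a fresh implication pending,
so one of the numbers increases.
\end{proof}

Our counter models are \emph{chains}. A chain is a finite nonempty family of
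sets of variables, linearly ordered by inclusion, in which $\alpha\Vdash p$ iff
$p\in\alpha$.

\begin{lemma}\label{lem:root}
Let $S$ be saturated and let $\rho=\{p:\T p\in S\}$. Suppose that $P$ is a chain
whose root realizes $S_c$, or that $P=\emptyset$ and $S$ has no pending
implication. Then $P\cup\{\rho\}$ is a chain with root $\rho$, and $\rho$
realizes $S$.
\end{lemma}
\begin{proof}
The set $S_c$ contains the $\T$-formulas of $S$, so $\rho$ is included in every
world of $P$. (It may equal the root of $P$.) Hence $P\cup\{\rho\}$ is a chain
with root $\rho$, and forcing at the worlds of $P$ is unchanged. The worlds of
$P$ realize the $\T$-formulas of $S$. Every pending implication fails at the
root of $P$, and therefore at $\rho$. We prove by induction on $A$ that
\begin{equation}\label{eq:main}
\T A\in S\ \Longrightarrow\ \rho\Vdash A
\qquad\text{and}\qquad
\rho\Vdash A\ \Longrightarrow\ S\models A.
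\end{equation}
For atoms, use the definition of $\rho$ and the fact that $\T\bot\notin S$. For
$\land$ and $\lor$, the first half follows from the induction hypothesis because
$\T{\land}$ and $\T{\lor}$ do not apply, and the second half follows by the
definition of $\models$. Let $A=C\to D$.

Suppose that $\T A\in S$. The worlds of $P$ force $A$, so it is enough to show
that $\rho\Vdash C$ implies $\rho\Vdash D$. If $\rho\Vdash C$, then $S\models C$
by induction. Since $\T{\to}$ does not apply, $\T D\in S$, and $\rho\Vdash D$ by
induction.

Suppose that $\rho\Vdash A$. Then $A$ is not pending. If it is fresh, then
$S\models A$. If it is active, then $\T C\in S$, so $\rho\Vdash C$ by induction,
and thus $\rho\Vdash D$. By induction $S\models D$, and again $S\models A$.

This proves~\eqref{eq:main}, so $\rho$ realizes the $\T$-formulas of $S$. If
$\F A\in S$, then $S\not\models A$ because $S$ is saturated, and
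$\rho\nVdash A$ by~\eqref{eq:main}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $S$ be a finite set of formulas signed with $\T$ and $\F$, with $m$ distinct
subformulas and $n$ variables. Every proof table for $S$ in $\calc$ has the
subformula property and depth at most $2m$. Whatever choices it makes,
$\search(S)$ terminates, and:
\begin{enumerate}
\item[(i)] if it returns a proof, then $S$ is not realizable;
\item[(ii)] if it returns $\NULL$, then $S$ is realized at the root of a model
with at most $n+1$ worlds.
\end{enumerate}
In particular, $A$ belongs to Dummett logic iff $\search(\{\F A\})$ returns a
proof.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:depth} and Theorem~\ref{thm:sound}, only (ii) remains.
We show by induction on the recursion that if a call $\search(U)$ returns
$\NULL$, then $U$ is realized at the root of a chain of sets of variables of
$S$. Such a chain has at most $n+1$ members.

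In Step~3, $U$ is saturated and has no pending implication, so
Lemma~\ref{lem:root} applies with $P=\emptyset$. In Step~2, some conclusion is
realized at the root of such a chain $P$. If the rule is local, that conclusion
includes $U$ and we keep $P$. If the rule is $\F{\to}$, it includes $U_c$ and we
apply Lemma~\ref{lem:root}.
\end{proof}

The proof shows how to read a counter model off a failed branch: its worlds are
the sets $\{p:\T p\in U\}$ for the saturated nodes $U$ of the branch.

\begin{remark}
The side conditions inspect the current node only. If a node is stored as marks
on the graph of subformulas, one bottom-up pass decides $S\models A$ and
$\Fr_S(A)=\emptyset$ for all subformulas $A$. One more traversal lists
$\Fr_S(A)$ for the chosen $A$. The checks therefore take $O(m)$ steps per node
and $O(m^2)$ along a branch, which matches the quadratic bound of~\cite{Fio12}.
\end{remark}

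\section{Handling the calculus $\Dthree$}
\label{sec:d3}

Unlike $\calc$, the calculus $\Dthree$ erases the formulas it decomposes. We now
prove Theorem~3 of~\cite{Fio12}, which concerns these particular rules. The plan
is the same as above, but one lemma must recover the erased information from
the branch.

The rules are in Figure~\ref{fig:d3}. A formula displayed in a premise is
understood not to belong to $S$, and $\Tb A$ is realized exactly when $\T A$ is.
The check $S\models_3A$ holds iff $\T A\in S$, or $\Tb A\in S$, or one of the
following holds:
\begin{itemize}
\item $A=B\land C$, and $S\models_3B$ and $S\models_3C$;
\item $A=B\lor C$, and $S\models_3B$ or $S\models_3C$;
\item $A=B\to C$, $\F A\notin S$, and $S\models_3B$ implies $S\models_3C$.
\end{itemize}
A set is \emph{contradictory} if it contains $\T\bot$, $\F\top$, or a pair
$\T A,\F A$. The case $\F\top$ is absent from~\cite{Fio12}. It is needed to
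prove $\top$, and adding it is our only change.

\begin{figure}[ht]
\small
\[
\begin{array}{|c|}
\hline\\[-1ex]
\dfrac{S,\T(A\land B)}{S,\T A,\T B}\qquad
\dfrac{S,\T(A\lor B)}{S,\T A\mid S,\T B}\qquad
\dfrac{S,\F(A\lor B)}{S,\F A,\F B}\\[3ex]
\dfrac{S,\F(A\land B)}{S,\F A,\F B\mid S,\F A,\T B\mid S,\T A,\F B}\qquad
\dfrac{S,\T(A\to B)}{S,\T B\mid S,\F A,\Tb(A\to B)}\\[3ex]
\hline\\[-1ex]
\dfrac{S,\Tb(A\to B)}{S,\T B}\ \Tb,\ \text{if }S\models_3A\qquad
\dfrac{S,\F(A_1\to B_1),\dots,\F(A_u\to B_u)}
      {S^+,V_1\mid\dots\mid S^+,V_u}\ \F{\to}\\[3ex]
S^+\text{ consists of the $\T$- and $\Tb$-formulas of }S,\\[0.5ex]
u\geq1\quad\text{and}\quad V_j=\{\T A_j,\F B_j\}\cup\{\F(A_i\to B_i):i\neq j\}
\\[1ex]
\hline
\end{array}
\]
\caption{The calculus $\Dthree$ of~\cite{Fio12}: five decomposition rules and
the rules $\Tb$ and $\F{\to}$.}
\label{fig:d3}
\end{figure}

Call a set \emph{reduced} if it is not contradictory and no decomposition rule
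applies to it. It then consists of signed atoms, $\F$-implications and
$\Tb$-formulas. The function $\gfun$ of~\cite{Fio12} starts from a set $S_0$
signed with $\T$ and $\F$, and expands non-contradictory sets as long as
possible. It uses $\Tb$ only on reduced sets. It uses $\F{\to}$ only on reduced
sets to which $\Tb$ does not apply, and then on all $\F$-implications at once.
It returns the table if all leaves are contradictory, and $\NULL$ otherwise.

The next lemma takes the place of Lemma~2 and the Claim in~\cite{Fio12}.

\begin{lemma}\label{lem:d3}
Let $S$ be a reduced node of this table, and let $H$ be the union of the sets on
the branch from $S_0$ to $S$, both included. Suppose that $\T A\in H$ or
$\F A\in H$, and that $\alpha$ realizes every member of $S$ that is a signed
subformula of $A$.
\begin{enumerate}
\item[(a)] If $\T A\in H$, then $\alpha\Vdash A$ and $S\models_3A$.
\item[(b)] If $S\models_3A$, then $\alpha\Vdash A$. The converse holds if
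$\alpha$ forces only variables $p$ with $\T p\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on $A$.

(a) This is clear if $\T A\in S$ or $\Tb A\in S$. Otherwise $A$ has been
decomposed. According to its form, $H$ contains with sign $\T$ both conjuncts,
one disjunct, or the consequent. By induction these formulas are forced at
$\alpha$ and pass the check. So $\alpha\Vdash A$, hence $\F A\notin S$, and
therefore $S\models_3A$.

(b) By (a) we may assume that $\T A\notin H$. Then $\F A\in H$, and neither
$\T A$ nor $\Tb A$ is in $S$. If $A$ is an atom, then $S\not\models_3A$. Also
$A\neq\top$, so $\alpha\nVdash A$ under the extra hypothesis. If $A$ is compound
and $\F A\in S$, then $A$ is an implication, $S\not\models_3A$ and
$\alpha\nVdash A$.

Otherwise $\F A$ has been decomposed, so both immediate subformulas of $A$ occur
signed in $H$. For $\land$ and $\lor$ the induction hypothesis applies at once.
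If $A=B\to C$, then $\T B\in H$, so $S\models_3B$ and $\alpha\Vdash B$ by (a).
Thus $S\models_3A$ iff $S\models_3C$, and $\alpha\Vdash A$ iff $\alpha\Vdash C$.
The induction hypothesis for $C$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:d3}
Let $S_0$ be a finite set of formulas signed with $\T$ and $\F$, with $n$
variables and $s$ occurrences of atoms and connectives. With $\F\top$ counted as
contradictory, $\gfun(S_0)$ builds a table of depth at most $2s$. If it returns
a proof, then $S_0$ is not realizable. If it returns $\NULL$, then $S_0$ is
realized at the root of a model with at most $n+1$ worlds.
\end{theorem}
\begin{proof}
\emph{Depth.} Let $|A|$ be the number of occurrences of atoms and connectives in
$A$. Give $\T A$ and $\F A$ the weight $2|A|$, and give $\Tb(A\to B)$ the weight
$2|B|+1$. Every rule lowers the total weight, which starts at $2s$.

\emph{Correctness.} Contradictory sets are not realizable. A world realizes the
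premise of a decomposition rule iff it realizes some conclusion. The same holds
for each use of $\Tb$. Indeed, $\Tb(A\to B)$ was introduced together with
$\F A$, so by Lemma~\ref{lem:d3}(b) a world realizing the premise forces $A$,
and hence $B$; the converse is clear. Finally, $\F{\to}$ preserves realizability
by the choice of the least witness, as in Proposition~\ref{prop:sound}.

\emph{Completeness.} Follow a branch from a non-contradictory leaf back to
$S_0$. We realize each node $S$ at the root of a chain of sets of variables of
$S_0$. By the equivalences just proved, we need only consider a reduced $S$ to
which $\Tb$ does not apply. If $S$ is the leaf, it has no $\F$-implication and we
put $P=\emptyset$. Otherwise let $P$ be the chain found for the next node. Its
root realizes the $\T$-formulas, the $\Tb$-formulas and the $\F$-implications of
$S$.

Add the root $\rho=\{p:\T p\in S\}$ to $P$. It realizes the signed atoms and the
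$\F$-implications of $S$. If it does not realize $S$, take a shortest
$\Tb(A\to B)\in S$ that it fails to realize. The worlds of $P$ force $A\to B$,
so $\rho\Vdash A$. By minimality, Lemma~\ref{lem:d3}(b) applies to $\rho$ and
$A$, and gives $S\models_3A$. Then $\Tb$ applies to $S$, a contradiction.
\end{proof}

\section{Conclusions}

The calculus $\calc$ has the subformula property, linear depth and counter
models with at most $n+1$ worlds, and it is searched without backtracking or
comparison with earlier nodes. The proof consists of two inductions on formulas,
Lemmas~\ref{lem:default} and~\ref{lem:root}, and a count of subformulas. Since
the count is of distinct subformulas, the depth remains linear when the input is
given with shared subformulas.

We have not re-examined the rules of $\Done$, because $\calc$ meets the bounds
that $\Done$ provides. Like the calculi of~\cite{Fio12}, $\calc$ has rules with
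an unbounded number of conclusions. It was designed to make the proof short, and
we make no claim about its speed in practice.

\begin{thebibliography}{99}

\bibitem{AFM99} A.~Avellone, M.~Ferrari and P.~Miglioli.
Duplication-free tableau calculi and related cut-free sequent calculi for the
interpolable propositional intermediate logics.
\emph{Logic Journal of the IGPL}, 7(4):447--480, 1999.

\bibitem{AK01} A.~Avron and B.~Konikowska.
Decomposition proof systems for G\"odel-Dummett logics.
\emph{Studia Logica}, 69(2):197--219, 2001.

\bibitem{BF99} M.~Baaz and C.~G.~Ferm\"uller.
Analytic calculi for projective logics.
In \emph{TABLEAUX 1999}, LNCS 1617. Springer, 1999.

\bibitem{Cor86} G.~Corsi.
Semantic trees for Dummett's logic LC.
\emph{Studia Logica}, 45(2):199--206, 1986.

\bibitem{CT07} G.~Corsi and G.~Tassi.
Intuitionistic logic freed of all metarules.
\emph{Journal of Symbolic Logic}, 72(4):1204--1218, 2007.

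\bibitem{Dum59} M.~Dummett.
A propositional calculus with denumerable matrix.
\emph{Journal of Symbolic Logic}, 24(2):97--106, 1959.

\bibitem{Dyc99} R.~Dyckhoff.
A deterministic terminating sequent calculus for G\"odel-Dummett logic.
\emph{Logic Journal of the IGPL}, 7(3):319--326, 1999.

\bibitem{FFF13} M.~Ferrari, C.~Fiorentini and G.~Fiorino.
Contraction-free linear depth sequent calculi for intuitionistic propositional
logic with the subformula property and minimal depth counter-models.
\emph{Journal of Automated Reasoning}, 51(2):129--149, 2013.

\bibitem{FFF15} M.~Ferrari, C.~Fiorentini and G.~Fiorino.
An evaluation-driven decision procedure for G3i.
\emph{ACM Transactions on Computational Logic}, 16(1), 2015.

\bibitem{Fio01} G.~Fiorino.
An $O(n\log n)$-SPACE decision procedure for the propositional Dummett logic.
\emph{Journal of Automated Reasoning}, 27(3):297--311, 2001.

\bibitem{Fio12} G.~Fiorino.
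Terminating calculi for propositional Dummett logic with subformula property.
arXiv:1206.4458, 2012. Journal version: \emph{Journal of Automated Reasoning},
52(1):67--97, 2014.

\bibitem{HSZ96} A.~Heuerding, M.~Seyfried and H.~Zimmermann.
Efficient loop-check for backward proof search in some non-classical
propositional logics.
In \emph{TABLEAUX 1996}, LNCS 1071. Springer, 1996.

\bibitem{Kle62} S.~C.~Kleene.
Disjunction and existence under implication in elementary intuitionistic
formalisms.
\emph{Journal of Symbolic Logic}, 27(1):11--18, 1962.

\bibitem{Lyo23} T.~S.~Lyon.
Nested sequents for intermediate logics: the case of G\"odel-Dummett logics.
arXiv:2306.07550, 2023.

\bibitem{MB88} R.~Manthey and F.~Bry.
SATCHMO: a theorem prover implemented in Prolog.
In \emph{CADE-9}, LNCS 310. Springer, 1988.

\bibitem{Smo73} C.~Smory\'nski.
Applications of Kripke models.
In A.~S.~Troelstra, editor, \emph{Metamathematical Investigation of
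Intuitionistic Arithmetic and Analysis}, Lecture Notes in Mathematics 344.
Springer, 1973.

\bibitem{Son75} O.~Sonobe.
A Gentzen-type formulation of some intermediate propositional logics.
\emph{Journal of Tsuda College}, 7, 1975.

\end{thebibliography}
\end{document}
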